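# Barrier subgradient method with optimal rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximization of a nonsmooth concave function over a bounded convex set endowed with a $\nu$-self-concordant barrier. Let $\rho_k=\sqrt{\nu/k}+\nu/k$. If the subgradients are bounded by $M$ in the local norms, the known estimate for the primal-dual gap of Nesterov's barrier subgradient method after $k$ steps is $O(M\rho_k\ln(1+\nu k))$. We reduce it to $7M\rho_k$ by changing only the weights of the method. A concave function that is positive on the domain of the barrier is then maximized within a factor $1+7\rho_k$.

We also prove matching lower bounds for randomized black-box methods. In the worst case over feasible sets of unrestricted dimension, for all integers $k,\nu\ge1$, the optimal error is $\Theta(M\min\{\sqrt\nu,\rho_k\})$ and the optimal approximation factor is $1+\Theta(\rho_k)$. In online optimization of positive concave functions, the original method does lose a logarithm. For a known horizon, we attain the optimal order by a new regularizer.

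**Keywords:** convex optimization, subgradient methods, self-concordant barriers, relative accuracy, lower complexity bounds, online optimization.

## 1 Introduction

**Motivation.** The barrier subgradient method (BSM) of Nesterov [9] is a dual averaging scheme whose prox-function is a $\nu$-self-concordant barrier. It applies to concave functions whose subgradients are bounded by a constant $M$ in the local norms of the barrier. For the logarithm of a positive concave function one can take $M=1$, which yields guarantees in relative scale that do not depend on the data. Denote

$$\rho_k=\sqrt{\frac{\nu}{k}}+\frac{\nu}{k}.$$

The main result of [9] (Theorem 2) bounds the primal-dual gap after $k$ calls of the oracle by $M\delta_k$, where

$$\delta_k=2\rho_k\left(1+\ln\left(2+\tfrac{\kappa}{2}\sqrt{\nu k}\right)\right),\qquad \kappa\in\{1,3\}.\tag{1.1}$$

The corresponding approximation factor in relative scale, offline or online, is $e^{\delta_k}$.

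The logarithm arises because the barrier is infinite at a boundary solution. The usual remedy moves the solution slightly towards the analytic center, and the price of this shift is visible in the later results known to us.

- **General barriers.** The rate of BSM is still quoted as $O(\ln k/\sqrt k)$ in [15]. Gatmiry and Mhammedi [5, Theorem 6], following Abernethy, Hazan and Rakhlin [1], obtain regret $O(M\sqrt{\nu k\ln(1/\alpha)})$ against the feasible set contracted by a factor $1-\alpha$. With $\alpha=1/k$, this reduces the logarithm in (1.1) to its square root.
- **Special sets, logarithms of affine functions.** On the simplex of dimension $\nu$, Soft-Bayes [12] has regret $O(\sqrt{\nu k\ln\nu})$. Barrier mirror descent has regret $O(\sqrt{\nu k\ln k}+\nu\ln k)$ on the simplex and on its matrix analogue [14]. For the Euclidean ball, regret $\sqrt k$ up to logarithms is proved in [13].
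- **Relatively smooth functions.** De Marchi, Malitsky and Taylor [4] use exp-concavity of the barrier to get the rate $O(\ln k/k)$ for mirror descent. They show that the logarithm is necessary for that method.

In this paper we remove the logarithm for all barriers and determine the worst-case complexity up to absolute constants. The following table lists the results. The lower bounds hold for every integer $\nu$, on sets whose dimension may depend on $\nu$ and $k$.

| Problem | Bound in [9] | New upper bound | New lower bound |
|---|---|---|---|
| Normalized gap | $M\delta_k$ | $7M\rho_k$ | $\Omega(M\rho_k)$ |
| Error in function value | $M\delta_k$ | $7M\min\{\sqrt\nu,\rho_k\}$ | $\Omega(M\min\{\sqrt\nu,\rho_k\})$ |
| Approximation factor, positive objective | $e^{\delta_k}$ | $1+7\rho_k$ | $1+\Omega(\rho_k)$ |
| Online factor, positive objectives | $e^{\delta_k}$ | $1+24\rho_k$ (known horizon) | $1+\rho_k/6$ |

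The main idea is to move the solution by a *constant* fraction of the distance towards the *average of the iterates*. The price of this shift is governed by the relative entropy between two sequences of weights, and that entropy can be kept bounded.

Several ingredients are borrowed. The scheme and Lemmas 1 and 4 come from [9]. Retaining the negative terms created by a growing regularizer is standard in online learning [11]. Linearly growing weights are a known way to remove a logarithm in strongly convex problems [6]. Our first hard family is a block version of the classical one in [7].

**Contents.** Section 2 collects the necessary properties of barriers. Section 3 proves the new estimate for BSM, and Section 4 transfers it to relative scale. Lower bounds are given in Section 5. Section 6 treats the online problem.

**Notation.** We work in a finite-dimensional space $E$ with dual $E^*$. For a concave function $f$, the vector $\nabla f(x)$ is the subgradient returned by the oracle, so that $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle$. Coordinates are written as $x^{(i)}$, the Euclidean norm as $|\cdot|$, and the standard simplex in $R^d$ as $\Delta_d$. We put $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$. Note that $\omega_*(t)\le\frac{t^2}{2(1-t)}$ on $[0,1)$.

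## 2 Two inequalities for self-concordant barriers

Our assumptions are those of [9]. The closed convex set $Q\subset E$ contains no line and has a $\nu$-self-concordant barrier $F$. The set $\hat P\subseteq E$ is closed and convex, $P=\hat P\cap Q$ is bounded, and $P_0=\hat P\cap\operatorname{int}Q$ is nonempty. Let $x_0$ minimize $F$ on $P_0$. We normalize the barrier by $F(x_0)=0$. The local norms are

$$\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,[\nabla^2F(x)]^{-1}g\rangle^{1/2}.$$

We use the following standard facts ([8, Chapter 4], [10, Chapter 2]). The function $e^{-F/\nu}$ is concave on $\operatorname{int}Q$. For $x\in\operatorname{int}Q$, the ellipsoid $\{y:\|y-x\|_x<1\}$ lies in $\operatorname{int}Q$. For $x,y\in\operatorname{int}Q$, $u\in Q$ and $\theta\in(0,1]$,

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\omega(\|y-x\|_x),\tag{2.1}$$

$$\langle\nabla F(x),u-x\rangle\le\nu,\tag{2.2}$$

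$$F(\theta x+(1-\theta)u)\le F(x)+\nu\ln\tfrac1\theta.\tag{2.3}$$

For $\beta>0$ and $s\in E^*$, define

$$U_\beta(s)=\max_{x\in P_0}\{\langle s,x-x_0\rangle-\beta F(x)\},\tag{2.4}$$

and let $u_\beta(s)$ be the unique maximizer.

**Lemma 1** ([9, Lemma 1]) *If $x=u_\beta(s)$ and $\|g\|_x^*<\beta$, then*

$$U_\beta(s+g)\le U_\beta(s)+\langle g,x-x_0\rangle+\beta\omega_*(\|g\|_x^*/\beta).$$

*This remains true if $F$ is replaced, both in (2.4) and in the local norm, by any standard self-concordant function with domain $\operatorname{int}Q$.*

**Proof:**
The optimality condition at $x$ and (2.1) give, for all $y\in P_0$,

$$\langle s,y-x_0\rangle-\beta F(y)\le U_\beta(s)-\beta\omega(\|y-x\|_x).$$

Add the inequality $\langle g,y-x_0\rangle\le\langle g,x-x_0\rangle+\|g\|_x^*\|y-x\|_x$ and use $\sup_{r\ge0}\{tr-\omega(r)\}=\omega_*(t)$. Only (2.1) was needed, and it holds for every standard self-concordant function. $\square$

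For probability vectors $p,q\in\Delta_k$ with $q>0$, denote

$$H(p|q)=\sum_{i:\,p_i>0}p_i\ln\frac{p_i}{q_i}.$$

The next lemma is a form of Jensen's inequality in which the two sides have different weights. It is the Gibbs variational inequality combined with exp-concavity.

**Lemma 2** *For any $x_1,\dots,x_k\in\operatorname{int}Q$,*

$$F\Big(\sum_{i=1}^kq_ix_i\Big)\le\sum_{i=1}^kp_iF(x_i)+\nu H(p|q).\tag{2.5}$$

**Proof:**
Let $\bar x=\sum q_ix_i$. By concavity of $e^{-F/\nu}$ and the inequality between the arithmetic and geometric means,

$$e^{-F(\bar x)/\nu}\ge\sum_{i:\,p_i>0}p_i\cdot\frac{q_i}{p_i}e^{-F(x_i)/\nu}\ge\exp\Big(-H(p|q)-\frac1\nu\sum_{i=1}^kp_iF(x_i)\Big).\qquad\square$$

## 3 Barrier subgradient scheme without the logarithm

Let $f$ be concave and subdifferentiable on $P_0$. Our problem is to approximate

$$f_*=\sup_{x\in P_0}f(x).$$

For a function concave on all of $P$, this is also its supremum over $P$. We number the iterations of BSM from one, so that $k$ counts the calls of the oracle.

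$$\boxed{\begin{array}{l}\textbf{Initialization: } s_0=0,\ \ \beta_0=0.\\[4pt] \textbf{Iteration } (k\ge1)\textbf{:}\\[2pt] \quad\textbf{1. }\text{Take }\beta_k>0\text{ and find }x_k=u_{\beta_k}(s_{k-1}).\\[2pt] \quad\textbf{2. }\text{Take }\lambda_k>0\text{ and put }g_k=\nabla f(x_k),\ \ s_k=s_{k-1}+\lambda_kg_k.\end{array}}\tag{3.1}$$

In particular, $x_1=x_0$. Define

$$S_k=\sum_{i=1}^k\lambda_i,\qquad \bar x_k=\frac1{S_k}\sum_{i=1}^k\lambda_ix_i,\qquad l_k(y)=\sum_{i=1}^k\lambda_i\langle g_i,y-x_i\rangle,\qquad l_k^*=\max_{y\in P}l_k(y).$$

By concavity,

$$f_*-f(\bar x_k)\le f_*-\frac1{S_k}\sum_{i=1}^k\lambda_if(x_i)\le\frac{l_k^*}{S_k}.\tag{3.2}$$

If $f$ is given in saddle-point form, the normalized gap $l_k^*/S_k$ also bounds the duality gap of the averaged primal and dual points [9, Lemma 3].

**Theorem 1** *Suppose that $\beta_{i-1}\le\beta_i$ and $\lambda_i\|g_i\|_{x_i}^*<\beta_i$ for $i=1,\dots,k$. Put*

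$$p_i=\frac{\beta_i-\beta_{i-1}}{\beta_k},\qquad q_i=\frac{\lambda_i}{S_k},\qquad A_k=\sum_{i=1}^k\beta_i\omega_*\Big(\frac{\lambda_i}{\beta_i}\|g_i\|_{x_i}^*\Big).$$

*Then, for every $\theta\in(0,1)$,*

$$(1-\theta)\,l_k^*\le A_k+\nu\beta_k\Big(H(p|q)+\ln\frac1\theta\Big).\tag{3.3}$$

**Proof:**
For $i\ge2$ we have

$$U_{\beta_i}(s_{i-1})=\langle s_{i-1},x_i-x_0\rangle-\beta_iF(x_i)\le U_{\beta_{i-1}}(s_{i-1})-(\beta_i-\beta_{i-1})F(x_i).$$

Also, $U_{\beta_1}(s_0)=0=F(x_1)$. Apply Lemma 1 at every step and sum the resulting inequalities:

$$U_{\beta_k}(s_k)\le\sum_{i=1}^k\lambda_i\langle g_i,x_i-x_0\rangle+A_k-\beta_k\sum_{i=1}^kp_iF(x_i).$$

For every $y\in P_0$, the left-hand side is at least $\langle s_k,y-x_0\rangle-\beta_kF(y)$. Therefore

$$l_k(y)\le A_k+\beta_k\Big[F(y)-\sum_{i=1}^kp_iF(x_i)\Big],\qquad y\in P_0.\tag{3.4}$$

Let $u$ maximize $l_k$ on $P$, and take $y=\theta\bar x_k+(1-\theta)u\in P_0$. By (2.3) and (2.5),

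$$F(y)\le F(\bar x_k)+\nu\ln\tfrac1\theta\le\sum_{i=1}^kp_iF(x_i)+\nu H(p|q)+\nu\ln\tfrac1\theta.$$

On the other hand, concavity of $f$ gives

$$l_k(\bar x_k)\ge\sum_{i=1}^k\lambda_i[f(\bar x_k)-f(x_i)]\ge0.$$

Since $l_k$ is affine, $l_k(y)\ge(1-\theta)l_k^*$. Substituting these two bounds into (3.4), we get (3.3). $\square$

As in [9], we write $f\in\mathcal B_M(P)$ if $\|\nabla f(x)\|_x^*\le M$ for all $x\in P_0$. For this class we choose

$$\lambda_k=k,\qquad\beta_k=Mk\Big(1+\sqrt{\tfrac k\nu}\Big).\tag{3.5}$$

These parameters do not depend on the total number of steps, and the auxiliary problem is still (2.4).

**Theorem 2** *Let $f\in\mathcal B_M(P)$. For every $k\ge1$, method (3.1), (3.5) ensures*

$$f_*-f(\bar x_k)\le\frac{l_k^*}{S_k}\le7M\Big(\sqrt{\frac\nu k}+\frac\nu k\Big).\tag{3.6}$$

**Proof:**
Put $\tau_i=1+\sqrt{i/\nu}$. Then $\lambda_i\|g_i\|_{x_i}^*/\beta_i\le1/\tau_i<1$, so Theorem 1 applies. We have $S_k=k(k+1)/2$ and

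$$A_k\le\sum_{i=1}^k\frac{Mi}{2(\tau_i-1)}=\frac{M\sqrt\nu}2\sum_{i=1}^k\sqrt i\le\frac{M\sqrt\nu}{2}\,k\sqrt{\frac{k+1}2}.$$

Since also $\nu\beta_k=Mk^2\rho_k$, we obtain

$$\frac{A_k}{S_k}\le\frac{M\rho_k}{\sqrt2},\qquad\frac{\nu\beta_k}{S_k}\le2M\rho_k.$$

It remains to bound the entropy. The function $\beta(t)=M(t+t^{3/2}/\sqrt\nu)$ is convex, and $\beta'(k)\le\frac{3}{2k}\beta(k)$. Hence $p_1\le\dots\le p_k\le\frac3{2k}$, which gives $\sum p_i\ln p_i\le\ln\frac3{2k}$.

The numbers $\ln(1/q_i)$ decrease in $i$. Chebyshev's sum inequality and the bound $(k!)^{1/k}\ge(k+1)/e$ give

$$\sum_{i=1}^kp_i\ln\frac1{q_i}\le\frac1k\sum_{i=1}^k\ln\frac1{q_i}=\ln\frac{k(k+1)}{2(k!)^{1/k}}\le\ln\frac{ek}2.$$

Thus $H(p|q)\le\ln\frac{3e}4$. Taking $\theta=\frac13$ in (3.3), we conclude that

$$\frac{l_k^*}{S_k}\le\frac32\Big(\frac1{\sqrt2}+2\ln\frac{9e}4\Big)M\rho_k<7M\rho_k.\qquad\square$$

Theorem 1 also improves the estimate for the original parameters of [9]. In our numbering, they are $\lambda_i=1$, $\beta_i=M(1+\sqrt{(i-1)/\nu})$ for $i\ge2$, and $\beta_1=\beta_2$. The first term of $\beta_kH(p|q)$ is then at most $2M\ln k$, and the second is zero. For $i\ge3$, the $i$th term is at most $M\sqrt{2/(\nu i)}\,\ln(2\sqrt{k/i})$, and these bounds sum to $O(M\sqrt{k/\nu})$. Since $A_k=O(M\sqrt{\nu k})$, the unmodified method satisfies

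$$\frac{l_k^*}{S_k}=O\Big(M\sqrt{\frac\nu k}+M\frac{\nu\ln(k+1)}k\Big).$$

For small $k$, the starting point has a better guarantee than (3.6).

**Lemma 3** *If $f\in\mathcal B_M(P)$, then $f_*-f(x_0)\le2M\sqrt\nu$.*

**Proof:**
Take $u\in P_0$, and put $h=u-x_0$, $x(t)=x_0+th$ and $\varphi(t)=F(x(t))$. We have $\varphi'(0)\ge0$ by the definition of $x_0$, and $\varphi'(\frac12)\le2\nu$ by (2.2). Hence

$$f(x(\tfrac12))-f(x_0)=\int_0^{1/2}\langle\nabla f(x(t)),h\rangle\,dt\le M\int_0^{1/2}\sqrt{\varphi''(t)}\,dt\le M\sqrt{\tfrac12\big(\varphi'(\tfrac12)-\varphi'(0)\big)}\le M\sqrt\nu.$$

By concavity, $f(u)-f(x_0)\le2[f(x(\frac12))-f(x_0)]$. $\square$

So, returning $x_0$ if $\sqrt\nu\le\rho_k$ and $\bar x_k$ otherwise, we make an error of at most $7M\min\{\sqrt\nu,\rho_k\}$.

## 4 Positive concave functions

We call $\psi$ a *positive concave function* if it is concave on $Q$ and positive on $\operatorname{int}Q$. Let $\psi_*=\sup_P\psi$. For $x\in P_0$, define

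$$g=\frac{\nabla\psi(x)}{\psi(x)},\qquad b_x(y)=1+\langle g,y-x\rangle\ \ge\ \frac{\psi(y)}{\psi(x)},\quad y\in Q.\tag{4.1}$$

The affine function $b_x$ is nonnegative on $Q$. The following is Lemma 4 of [9], applied to $b_x$.

**Lemma 4** *For every $z\in\operatorname{int}Q$ we have $\|g\|_z^*\le b_x(z)$.*

**Proof:**
The infimum of $b_x$ over the ellipsoid $\{y:\|y-z\|_z<1\}\subset Q$ equals $b_x(z)-\|g\|_z^*$. $\square$

Taking $z=x$, we see that $\ln\psi\in\mathcal B_1(P)$.

**Theorem 3** *Let $\psi$ be a positive concave function. Apply method (3.1), (3.5) with $M=1$ to $f=\ln\psi$. Then, for every $k\ge1$,*

$$\psi(\bar x_k)\ge\frac{\psi_*}{1+7\rho_k}.$$

**Proof:**
For $u\in P$, inequality (4.1) and convexity of $1/\psi$ give

$$1+\frac{l_k^*}{S_k}\ge\sum_{i=1}^kq_ib_{x_i}(u)\ge\psi(u)\sum_{i=1}^k\frac{q_i}{\psi(x_i)}\ge\frac{\psi(u)}{\psi(\bar x_k)}.\tag{4.2}$$

Now apply Theorem 2. $\square$

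Thus, a factor $1+\delta$ with $\delta\le1$ is reached in $O(\nu/\delta^2)$ steps, and a factor $\alpha\ge2$ in $O(1+\nu/\alpha)$ steps. In particular, the hidden logarithms disappear from the iteration counts of all four applications in [9, Section 5].

## 5 Lower complexity bounds

In this section, a *method* knows $Q$, $F$ and $\hat P$, may use randomization, and may perform arbitrary computations. It learns about the objective only from an oracle returning the value and one subgradient. The rule for choosing that subgradient is part of the instance.

The method generates $n$ points of $P_0$, each depending on the answers at the preceding points. This covers $k=n-1$ calls followed by an output. Since $\rho_{k+1}\ge\rho_k/2$, the shift of the index affects only constants.

### 5.1 Two hard families

In both families, the objective is a minimum of affine functions. The oracle returns the gradient of the active function with the smallest index.

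Let $Q_{\nu,m}\subset R^{\nu m}$ be the product of $\nu$ Euclidean unit balls of dimension $m$. The sum of the barriers $-\ln(1-|\cdot|^2)$ over the blocks has parameter $\nu$. For $\sigma\in\{-1,1\}^{\nu m}$, put

$$\psi_\sigma(x)=1+\min_i\sigma^{(i)}x^{(i)}.$$

This is a positive concave function, and $\psi_\sigma(\sigma/\sqrt m)=1+m^{-1/2}$.

**Lemma 5** *Let $P=Q_{\nu,m}$ and $\nu m\ge4n$. For every method there is $\sigma$ such that, with probability at least $\frac12$, all $n$ points satisfy $\psi_\sigma\le1$.*

**Proof:**
Draw $\sigma$ uniformly and disclose its entries gradually. When the method presents a point $x$, inspect the undisclosed entries in order of decreasing $|x^{(i)}|$, breaking ties by increasing index. End the round at the first $i$ with $\sigma^{(i)}x^{(i)}\le0$. If the entries run out before that, abort the process.

If the round ends at $i$, then $\psi_\sigma(x)\le1$. Every index $j$ that is still undisclosed satisfies

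$$\sigma^{(j)}x^{(j)}\ge-|x^{(j)}|\ge-|x^{(i)}|=\sigma^{(i)}x^{(i)},$$

and equality throughout is possible only for $j>i$. So the answer of the oracle is determined by the disclosed entries, and the other entries remain independent and uniform.

Each inspection ends the round with conditional probability at least $\frac12$. Hence the total number $T$ of inspections has expectation at most $2n$. An abort requires $T=\nu m\ge4n$, which has probability at most $\frac12$. Averaging over $\sigma$ completes the proof. $\square$

For a nonempty set $I\subseteq\{1,\dots,d\}$, put $\phi_I(z)=\min_{i\in I}z^{(i)}$.

**Lemma 6** *Let $d\ge8n$. For every method generating points of $\Delta_d$ there is $I$ with $1\le|I|\le32n$ such that, with probability at least $\frac12$, all $n$ points satisfy $\phi_I\le2/d$.*

**Proof:**
Include each index in $I$ independently with probability $8n/d$. At a point $z$, inspect the undisclosed indices in order of increasing $z^{(i)}$, breaking ties by increasing index. End the round at the first member of $I$, and abort if the indices run out. As in Lemma 5, the answer in a completed round is determined by the disclosed information.

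The total number $T$ of inspections has expectation at most $d/8$, and $|I|$ has expectation $8n$. By Markov's inequality, with probability at least $\frac12$ we have both $T<d/2$ and $|I|\le32n$.

On this event, every round is completed, so $I\ne\emptyset$. The index $i\in I$ found in a round carries the smallest of more than $d/2$ coordinates of $z$. Hence $z^{(i)}\le2/d$. It remains to average over $I$. $\square$

### 5.2 Optimality of the estimates

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For all integers $\nu,n\ge1$ and each of the statements below, there exist $Q$, $F$ and $\hat P$ as in Section 2, with barrier parameter at most $\nu$, for which that statement holds.*

*(a) For every method there is a positive concave $\psi$ such that, with probability at least $\frac12$, all $n$ points satisfy $\psi_*\ge(1+c\rho_n)\,\psi(x)$.*

*(b) For every $M>0$ and every method there is $f\in\mathcal B_M(P)$ such that, with probability at least $\frac12$, all $n$ points satisfy $f_*-f(x)\ge cM\min\{\sqrt\nu,\rho_n\}$.*

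**Proof:**
Put $t=\nu/n$, so that $\rho_n=t+\sqrt t$. For $m=\lceil4/t\rceil$, Lemma 5 gives a ratio $\psi_*/\psi(x)$ of at least

$$1+m^{-1/2}\ge1+\min\{1,\sqrt{t/8}\}.\tag{5.1}$$

(a) If $t<128$, the right-hand side of (5.1) is at least $1+\rho_n/256$.

If $t\ge128$, take $Q=R^\nu_+$ with the logarithmic barrier, $\hat P=\Delta_\nu$ and $\psi=\phi_I$, where $I$ is given by Lemma 6. Then $\psi_*=1/|I|\ge1/(32n)$. The ratio is therefore at least

$$t/64\ge1+t/128\ge1+\rho_n/256.$$

(b) Put $K=\min\{t,\sqrt\nu\}$. Suppose first that $K<768$. Take $f=M\ln\psi_\sigma$, which belongs to $\mathcal B_M(P)$. Its oracle is equivalent to that of $\psi_\sigma$. By (5.1), the error is at least $M\ln2\cdot\min\{1,\sqrt{t/8}\}$. This suffices: for $t\le1$ we have $\rho_n\le2\sqrt t$, and for $t>1$ we have $\min\{\sqrt\nu,\rho_n\}\le2K<1536$.

Suppose now that $K\ge768$. Here the logarithm of $\phi_I$ would give too small an error, so we lift the simplex to a larger space. Put

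$$d=\lfloor\nu/2\rfloor\ge\nu/3\ge8n,\qquad r=\max\{32n,\sqrt d\}.$$

Let $w$ be a vector indexed by the nonempty subsets $I\subseteq\{1,\dots,d\}$, and let $\chi_I\in R^d$ be the indicator vector of $I$. Define

$$Q=\{(z,w):z\in R_+^d,\ |w|\le1\},\qquad F(z,w)=-\sum_{i=1}^d\ln z^{(i)}-d\ln(1-|w|^2)+\text{const},$$

$$P=\hat P=\Big\{(z,w):\ w\ge0,\ \ \sum_Iw^{(I)}=1,\ \ z=\sum_I\frac{w^{(I)}}{|I|}\chi_I\Big\}.$$

The parameter of $F$ is at most $2d\le\nu$. Uniform $w$ gives a point of $P_0$, and $z\in\Delta_d$ at all points of $P$. For $1\le|I|\le32n$, consider the concave function

$$f_I(z,w)=\min\Big\{d\,\phi_I(z),\ \ 2+\frac d{2r}w^{(I)}\Big\}.$$

In case of a tie, the oracle uses the first term.

We claim that $f_I\in\mathcal B_4(P)$. On $P$ we have $z^{(i)}\ge w^{(I)}/r$ for every $i\in I$. So, if the affine piece $dz^{(i)}$ is active, then $dz^{(i)}\le2+\frac12dz^{(i)}$, that is, $dz^{(i)}\le4$. The dual local norm of the gradient of this piece is exactly $dz^{(i)}$. For the second term, note that $\nabla^2_{ww}F$ is at least $2d$ times the identity. Hence the dual local norm of its gradient is at most $\frac{d}{2r\sqrt{2d}}\le1$. This proves the claim.

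At the point of $P$ with $w^{(I)}=1$ we have $f_I\ge d/(2r)$. At any point of $P$ with $\phi_I(z)\le2/d$, we have $f_I=d\phi_I\le2$, and the oracle answers exactly as for the function $d\phi_I(z)$.

Given a method on $P$, feed it the answers for $d\phi_I(z)$, extending it arbitrarily to histories it cannot otherwise meet. The $z$-components of its points define a method on $\Delta_d$. Choose $I$ for this method by Lemma 6. On the event described in that lemma, the simulated run coincides, by induction, with the true run on $f_I$. The error at all $n$ points is then at least

$$\frac d{2r}-2=\min\Big\{\frac d{64n},\frac{\sqrt d}2\Big\}-2\ge\frac K{192}-2\ge\frac K{384}.$$

Finally, take $f=\frac M4f_I$ and use $\min\{\sqrt\nu,\rho_n\}\le2K$. $\square$

The estimate for the gap in Theorem 2 is optimal for all $k$ as well. Indeed, the first two inequalities in (4.2) hold for arbitrary points and weights. So, on the instances of part (a) with $n=k$, the function $f=M\ln\psi$ forces $l_k^*/S_k\ge cM\rho_k$ with probability at least $\frac12$.

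## 6 Online optimization

### 6.1 The original method loses a logarithm

In period $k=1,\dots,N$ we choose $x_k\in P_0$, and then a positive concave function $\psi_k$ is revealed. Our performance is measured by

$$\Gamma_N=\sup_{u\in P}\left[\prod_{k=1}^N\frac{\psi_k(u)}{\psi_k(x_k)}\right]^{1/N}.$$

The quantity $N\ln\Gamma_N$ is the regret. Theorem 4 of [9] shows that $\Gamma_N\le e^{\delta_N}$ for BSM with its original parameters and $g_k=\nabla\psi_k(x_k)/\psi_k(x_k)$.

Our proof of Theorem 1 does not extend to this setting, since $l_k(\bar x_k)$ may now be negative. In fact, the logarithm in that online bound is real. Take $Q=R^2_+$, $P=\Delta_2$ and $N=2n$. Let $\psi_k\equiv1$ for $k\le n$, and $\psi_k(x)=x^{(1)}$ for $k>n$.

For $k=n+j+1$ we have $\beta_k\ge\beta:=\sqrt{n/2}$. All iterates satisfy $x^{(1)}\ge\frac12$, so $s_{k-1}=(s,0)$ with $0\le s\le2j$. The optimality condition gives

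$$\frac1{x_k^{(2)}}=\frac1{x_k^{(1)}}+\frac s{\beta_k}\le2+\frac{2j}\beta.$$

Since $-\ln x_k^{(1)}\ge x_k^{(2)}$, the regret against $u=(1,0)$ is at least

$$\sum_{j=0}^{n-1}\frac{\beta}{2(\beta+j)}\ge\frac\beta2\ln\Big(1+\frac n\beta\Big)=\Omega(\sqrt N\ln N).$$

### 6.2 A sum of shifted barriers

Assume that $N$ is known. If $N\ge\nu$, let $J$ be the largest integer with $2^J\le\sqrt{N/\nu}$. Otherwise, put $J=0$. Define

$$z_j(x)=\frac{2^jx+x_0}{2^j+1},\qquad R(x)=4F(x)+4\sum_{j=0}^{J-1}2^{J-j}F(z_j(x)).$$

All coefficients are at least one, so $R$ is a standard self-concordant function with domain $\operatorname{int}Q$. Moreover, $R\ge0=R(x_0)$ on $P_0$. The terms with large weights are bounded on $P$. Only the first term is unbounded, and it serves to stabilize the steps, as in the hybrid regularizers of [2]. Consider the method

$$x_k=\arg\max_{x\in P_0}\Big\{\sum_{i=1}^{k-1}\langle g_i,x\rangle-R(x)\Big\},\qquad g_k=\frac{\nabla\psi_k(x_k)}{\psi_k(x_k)}.\tag{6.1}$$

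**Theorem 5** *For any positive concave functions $\psi_1,\dots,\psi_N$, method (6.1) ensures $\Gamma_N\le1+24\rho_N$. In particular, its regret is at most $24(\sqrt{\nu N}+\nu)$.*

**Proof:**
Put

$$b_k(y)=1+\langle g_k,y-x_k\rangle,\qquad B_k=b_k(x_0)\ge0,\qquad \gamma_k^2=\langle g_k,[\nabla^2R(x_k)]^{-1}g_k\rangle.$$

By Lemma 4, $\|g_k\|_{x_k}^*\le1$ and $\|g_k\|^*_{z_j(x_k)}\le(2^j+B_k)/(2^j+1)$. The Hessian of $R$ dominates the Hessian of each of its terms. Therefore

$$\gamma_k^2\le\frac14,\qquad\text{and}\qquad\gamma_k^2\le\frac{2^j(1+2^{-j}B_k)^2}{4\cdot2^J},\quad0\le j<J.\tag{6.2}$$

Let us deduce that

$$\gamma_k^2\le\frac{1+\frac92B_k}{4\cdot2^J}.\tag{6.3}$$

If $J=0$ or $B_k\ge2^J$, this follows from the first bound in (6.2). Otherwise, if $B_k<1$, take $j=0$ and use $(1+B_k)^2\le1+3B_k$. In the remaining case, choose $j<J$ with $a=2^{-j}B_k\in[1,2)$. Then $2^j(1+a)^2=B_k(2+a+1/a)\le\frac92B_k$.

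Since $\gamma_k\le\frac12$, we have $\omega_*(\gamma_k)\le\gamma_k^2$. Apply Lemma 1 to $R$ with $\beta=1$ and sum over $k$. As in (3.4), we get

$$\sum_{k=1}^Nb_k(y)\le N+A+R(y),\quad y\in P_0,\qquad\text{where }A=\sum_{k=1}^N\gamma_k^2\le\frac N4.\tag{6.4}$$

The choice $y=x_0$ yields $\sum B_k\le\frac54N$. Substituting this into the sum of the inequalities (6.3), we obtain the stronger bound

$$A\le\tfrac53\,2^{-J}N.$$

Now fix $u\in P$ and take $y=z_J(u)\in P_0$. By (2.3), $F(y)\le\nu(J+1)\ln2$ and $F(z_j(y))\le\nu(j+1)\ln2$. Hence

$$R(y)\le4\nu2^J\ln2\,\sum_{j=0}^J(j+1)2^{-j}\le12\nu2^J.$$

Since $B_k\ge0$, we also have $b_k(u)\le(1+2^{-J})b_k(y)$. Put $t=\nu/N$. By (4.1), the inequality between the means, and (6.4),

$$\Gamma_N\le\sup_{u\in P}\frac1N\sum_{k=1}^Nb_k(u)\le(1+2^{-J})\Big(1+\tfrac53\,2^{-J}+12t2^J\Big)\le1+\tfrac{13}3\,2^{-J}+12t2^J+12t.$$

If $t\le1$, then $2^{-J}\le2\sqrt t$ and $2^J\le1/\sqrt t$, so the right-hand side is at most $1+21\rho_N$. If $t>1$, then $J=0$, and it is at most $1+24\rho_N$. $\square$

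The next bound holds even if each function $\psi_k$ is revealed completely.

**Theorem 6** *For all integers $\nu,N\ge1$ there exist $Q$, $F$ and $\hat P$ as in Section 2, with barrier parameter $\nu$, and a random sequence of positive affine functions $\psi_k$, such that every online strategy has $\mathcal E[\ln\Gamma_N]\ge\ln(1+\rho_N/6)$, where $\mathcal E$ denotes expectation.*

**Proof:**
Put $t=\nu/N$. If $t\le4$, take $P=Q_{\nu,m}$ with $m=\lceil1/t\rceil$. Let $\psi_k(x)=1+\sigma^{(k)}x^{(k)}$, where the signs are independent and uniform. Then $\mathcal E[\ln\psi_k(x_k)]\le0$, while $u=\sigma/\sqrt m$ earns $1+m^{-1/2}$ in every period. Finally, $m^{-1/2}\ge\sqrt{t/2}\ge\rho_N/6$ for $t\le1$, and $m^{-1/2}=1\ge\rho_N/6$ for $1<t\le4$.

If $t>4$, take $Q=R^\nu_+$, $P=\Delta_\nu$ and $\psi_k(x)=x^{(i_k)}$, with independent uniform indices $i_k$. By Jensen's inequality, $\mathcal E[\ln\psi_k(x_k)]\le-\ln\nu$. The uniform distribution on $\{i_1,\dots,i_N\}$ earns at least $1/N$ in every period. So $\mathcal E[\ln\Gamma_N]\ge\ln t$, and $t\ge1+\rho_N/6$. $\square$

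### 6.3 Discussion

The optimality proved here is with respect to the barrier parameter alone. If the dimension is small compared with the number of steps, cutting-plane methods [7] and universal portfolios [3] have better guarantees, which depend on the dimension. Methods exploiting the structure of a particular application may also be faster.

The two upper bounds differ in cost. The offline method (3.1), (3.5) uses exactly the same operations as the original BSM. The online method (6.1) needs a different auxiliary problem, in which one evaluation of $R$ requires $J+1=O(1+\ln N)$ evaluations of the barrier. As in [9], we have assumed that the auxiliary problems are solved exactly. We do not know whether the estimate of Theorem 5 can be attained with one solution of problem (2.4) per period.
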